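\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Byz}{Byz}
\DeclareMathOperator{\Mov}{Mov}

\title{Byzantine Approximate Consensus in Dynamic Networks:\\ Solvability and Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when approximate consensus is solvable by $n$ processes, up to $f$ of them Byzantine, in a directed network whose topology is chosen anew in each round from a given set of graphs.
We consider deterministic algorithms with synchronous rounds, process identifiers, no signatures, and no bound on message size or local computation.
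The problem is solvable if and only if each graph of the set, taken as a static network, allows exact Byzantine consensus.
Precision~$\eps$ is then reached in $(n-1)\lceil\log_2\frac1\eps\rceil$ rounds.
This is a special case of a criterion that also covers arbitrary per-round constraints on lost and corrupted messages.

Whenever the problem is solvable, the optimal number of rounds per bit of precision, as $\eps\to0$, is the same as if the faulty processes were known in advance.
The same construction characterizes exact Byzantine consensus in these networks.

Finally we treat arbitrary validity conditions given by compact convex sets in a bounded region of~$\IR^d$.
For each of them, approximate consensus is solvable in the dynamic network if and only if it is solvable when the network and the location of the faults are unknown but do not change.
For fixed~$d$, $O(n/\eps)$ rounds then suffice, and this bound is tight in general.
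\end{abstract}

\section{Introduction}

Sensors, vehicles and clocks often have to settle on nearly equal values while the links between them come and go.
Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} found out exactly when they can.
If the communication graph of each round is drawn arbitrarily from a set~$\cG$, then approximate consensus is solvable if and only if every graph of~$\cG$ has a rooted spanning tree.
Consecutive graphs need not be related, and simple averaging suffices.

Their theorem assumes that every delivered message is genuine, and the first problem they leave open is to tolerate Byzantine processes.
Biely, Robinson, and Schmid~\cite{BRS12} raised the same problem for exact consensus.
The usual defense against a Byzantine relay is to send a value along many disjoint paths.
Here, however, a process cannot choose its paths, and a path may vanish before a message has crossed it.
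Moreover, even in static directed graphs, consensus can be solvable although some pairs of processes cannot communicate reliably~\cite{TV15}.

In this paper we settle solvability for both problems, and we show that the presence of unidentified Byzantine processes does not change the optimal rate of convergence.

\subsection{Dynamic networks with Byzantine faults}

A fixed set of $n$ processes computes in synchronous rounds.
Some of them are faulty throughout the execution.
In each round an adversary picks a \emph{scenario}, which specifies the links that are present and those among them that are corrupt.
The \emph{network model} is the set of allowed scenarios, and the adversary may use them in any order.
The main example is $\Byz_f(\cG)$: at most $f$ processes are faulty, their outgoing links are corrupt, and the graph of each round belongs to~$\cG$.
Transient link corruptions, and faults that move from sender to sender, are further examples.

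Algorithms are deterministic and know the network model.
Except in Section~\ref{sec:anon}, a process knows the sender of each message it receives.
There are no signatures.
We count rounds, and place no limit on message size or local computation.

\subsection{Contribution}

(i) We characterize the network models in which approximate consensus is solvable (Theorem~\ref{thm:main}).
The only obstruction is a configuration of three scenarios that we call a \emph{fork}.
Without forks, $(n-1)\lceil\log_2\frac1\eps\rceil$ rounds suffice.
For $\Byz_f(\cG)$, the criterion says that exact Byzantine consensus is solvable in each graph of~$\cG$ separately (Corollary~\ref{cor:byz}).
We give an explicit algorithm for this case, which does not depend on~$\cG$ and sends $O(n^f)$ numbers per message.
The case $f=0$ is the characterization of~\cite{CFN15}.

(ii) In every fork-free model, the optimal asymptotic number of rounds per bit equals that of processes which are told the faulty set (Corollary~\ref{cor:rate}).
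The lower-order terms of our bound depend on the number of possible faulty sets.
For the largest solvable model $\Byz_f(\cG)$ with $n\ge12f+4$, the rate is $\Theta(n/(f+1))$ rounds per bit.
Moreover, exact consensus is solvable if and only if the model is fork-free and exact consensus is solvable when the faulty set is known (Corollary~\ref{cor:exact}).

(iii) We derive exact thresholds for dynamic faults.
For instance, a complete network of correct processes tolerates $o$ lost and $c$ corrupted messages per round if and only if $o+3c\le2n-3$.
We also show that identifiers matter, unlike in the benign case.
Anonymous algorithms that are valid on all topologies, as averaging with trimming is, need a strictly stronger condition already for $f=1$, and we determine that condition (Theorem~\ref{thm:anon}).

(iv) For every compact convex validity condition in a bounded region of $\IR^d$, approximate consensus is solvable in a network model if and only if it is solvable when the adversary must repeat one unknown scenario forever (Theorem~\ref{thm:static}).
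For fixed $d$ the decision time is then $O(n/\eps)$, which is optimal in general.
For convex hull validity, the fork criterion remains exact in the plane.
In dimension three, solvability in $\Byz_1(\cG)$ can no longer be tested one graph at a time.

\subsection{Related work}

Approximate consensus with Byzantine processes was introduced for complete graphs by Dolev et al.~\cite{DLPSW86}.
In static directed graphs, Tseng and Vaidya~\cite{TV15} characterized exact Byzantine consensus.
Sakavalas, Tseng, and Vaidya~\cite{STV20} restated their condition under the name \emph{3-reach} and proved that it also governs asynchronous approximate consensus.
These papers and~\cite{CFN15} are the closest to ours.
The graph condition in Corollary~\ref{cor:byz} is theirs, and so is the idea of running one computation per candidate faulty set.
Their algorithms rely on the paths of one fixed, known graph.

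Iterative algorithms, which average after discarding extreme values, need a stronger graph condition~\cite{VTL12,LZKS13}; see~\cite{TV14} for Byzantine links.
For time-varying graphs, LeBlanc et al.~\cite{LZKS13} give sufficient conditions for such algorithms, and Zhang and Tseng~\cite{ZT24} give a degree threshold for anonymous single-hop networks.
Reliable communication in dynamic Byzantine networks is characterized in~\cite{MTD15,BFT25}.
We know of no earlier characterization of approximate or exact Byzantine consensus for general algorithms and arbitrary sets of directed graphs.

For benign dynamic networks, the amortized midpoint algorithm~\cite{CFN16} takes $n-1$ rounds per bit.
F\"ugger, Nowak, and Schwarz~\cite{FNS21} showed that $n-2$ can be necessary, so the bound in~(i) is nearly optimal over all models.
Coulouma, Godard, and Peters~\cite{CGP15} characterized exact consensus.
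Our scenarios follow the transmission fault models of~\cite{SW89,BCG07}.

Several of our tools come from earlier work.
Lemma~\ref{lem:overlap} adapts the counting argument by which~\cite{CFN15} shows that a product of $n-1$ rooted graphs is nonsplit.
The impossibility proofs are scenario arguments in the style of~\cite{FLM86}.
Section~\ref{sec:time} borrows from the phase king technique~\cite{BGP89} and from graded agreement~\cite{FM97}.
Our safe sets are a variant of the safe areas of~\cite{MHVG15}, and Theorem~\ref{thm:static} uses the Lipschitz selection theorem of Fefferman and Shvartsman~\cite{FS18}.

\section{Approximate consensus and Byzantine faults}

\subsection{Scenarios and executions}

The set of processes is $[n]=\{1,\dots,n\}$ with $n\ge2$.
A \emph{communication graph} is a directed graph $G$ on $[n]$ with all self-loops.
We write $\In_A(G)$ for the set of nodes having a link to a node of~$A$.

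A \emph{scenario} is a triple $\sigma=(F,G,C)$.
Here $F\subsetneq[n]$ is the set of \emph{faulty} processes, $G$ is a communication graph, and $C$ is a set of links of~$G$, called \emph{corrupt}.
The set $C$ contains no self-loop and contains all other links that start in~$F$.
Processes outside $F$ are \emph{correct}.

A \emph{network model} is a non-empty set $\cN$ of scenarios.
Let $\cN_F$ consist of its scenarios with faulty set~$F$, and let $\cF$ be the family of the sets $F$ with $\cN_F\ne\emptyset$.
A \emph{pattern} of $\cN$ is an infinite sequence of scenarios from a single $\cN_F$.
It is \emph{static} if it is constant.
Every suffix of a pattern is a pattern, so an algorithm can be restarted in any round.

The initial state of a correct process is determined by its identifier and its input.
In a round with scenario $(F,G,C)$, a correct process $p$ obtains one value from each process~$q$:
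\begin{itemize}
\item the symbol $\bot$, meaning no message, if $(q,p)$ is not a link of $G$;
\item the current state of $q$, if $(q,p)$ is a link outside $C$;
\item an arbitrary value, possibly $\bot$, if $(q,p)\in C$.
\end{itemize}
It computes its next state from these $n$ values.
An \emph{execution} is thus specified by a pattern, the inputs of the correct processes, and the values on corrupt links.
Processes are told neither the faulty set nor the scenario.

For a non-empty set $\cG$ of communication graphs and $0\le f<n$, the model $\Byz_f(\cG)$ consists of the scenarios with $|F|\le f$ and $G\in\cG$ in which only links starting in $F$ are corrupt.

\subsection{Exact and approximate consensus}

Each correct process $p$ has an input $x_p\in[0,1]$ and may decide once.
It keeps communicating afterwards.
Vectors such as $x$ are always indexed by the correct processes, and $\delta(x)=\max x-\min x$.
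An algorithm \emph{achieves $\eps$-consensus} in $\cN$ if every execution with a pattern of~$\cN$ satisfies:
\begin{description}
\item[Termination.] Every correct process decides.
\item[Validity.] Every decision of a correct process lies in $[\min x,\max x]$.
\item[$\eps$-Agreement.] The decisions of correct processes differ by at most $\eps$.
\end{description}
\emph{Approximate consensus is solvable} in $\cN$ if $\eps$-consensus can be achieved for every $\eps>0$.
\emph{Exact consensus} is $0$-consensus.
We shall see in Section~\ref{sec:exact} that it is equivalent to the usual binary problem.

\subsection{Views and safe sets}

In the \emph{full-information algorithm}, the state of $p$ is initially $(p,x_p)$, and afterwards the tuple of values that $p$ has just obtained.
We call it the \emph{view} of~$p$.
Because of the self-loop, a view determines all earlier views of its owner.

For an execution $e$ of this algorithm, let $V(e)=[\min x,\max x]$.
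The \emph{safe set} of a view $s$ is
\begin{equation}\label{eq:safe}
S(s)=\bigcap\,\{V(e)\mid e\text{ has a pattern of $\cN$, and a correct process has view $s$ in } e\}\,.
\end{equation}
It is a closed interval that contains the input of the owner of~$s$.

\section{Solvability of approximate consensus}\label{sec:solv}

Let $\sigma=(F,G,C)$ and $\sigma'=(F',G',C')$ be scenarios.
A set $A\subseteq[n]\setminus(F\cup F')$ is \emph{shielded} by $(\sigma,\sigma')$ if every pair $(q,p)$ with $p\in A$ satisfies one of the following:
\begin{enumerate}
\item[(a)] it belongs to $C\cup C'$;
\item[(b)] it is a link of neither $G$ nor $G'$;
\item[(c)] it is a link of both $G$ and $G'$, and $q\in A$.
\end{enumerate}
Informally, the adversary can keep $A$ from ever telling $\sigma$ and $\sigma'$ apart.
A \emph{fork} consists of scenarios $\sigma_0,\sigma_1,\sigma_2\in\cN$, not necessarily distinct, and disjoint non-empty sets $A_1,A_2$ such that $A_i$ is shielded by $(\sigma_0,\sigma_i)$ for $i=1,2$.
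We write $\sigma_i=(F_i,G_i,C_i)$.

\begin{thm}\label{thm:main}
Let $0<\eps<1$.
In a fork-free network model, $\eps$-consensus can be achieved in $(n-1)\lceil\log_2\frac1\eps\rceil$ rounds.
In a network model with a fork, it cannot be achieved.
\end{thm}

\subsection{Fork-free network models}

The set of processes that cannot distinguish two executions can only shrink.
We first show that a single round in which it does not shrink yields a shielded set.

\begin{lem}\label{lem:shield}
Given two full-information executions, let $A(k)$ be the set of processes that are correct in both and have the same view in both after $k$ rounds.
Then $A(k)\subseteq A(k-1)$.
If $A(k)=A(k-1)$, this set is shielded by the two scenarios of round~$k$.
\end{lem}

\begin{proof}
The inclusion holds because a view determines the previous one.
Suppose that $A(k)=A(k-1)$, let $p\in A(k)$, and let $(q,p)$ be corrupt in neither scenario.
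In round~$k$, process $p$ obtains the same value from $q$ in both executions.
If this value is $\bot$, then (b) holds.
Otherwise $(q,p)$ is a link of both graphs, and $q$ is correct and has the same view in both executions after $k-1$ rounds.
Hence (c) holds.
\end{proof}

\begin{lem}\label{lem:overlap}
In a fork-free network model, the safe sets of any two correct processes intersect after $n-1$ rounds.
\end{lem}

\begin{proof}
Suppose that after $n-1$ rounds of an execution $e_0$, the safe set of $p_1$ lies strictly below that of~$p_2$.
By~\eqref{eq:safe}, there are executions $e_1,e_2$ with $\max V(e_1)<\min V(e_2)$ such that $p_i$ is correct in~$e_i$ and has the same view as in~$e_0$.
Let $A_i(k)$ be the sets of Lemma~\ref{lem:shield} for $e_0$ and~$e_i$.
For $k\le n-1$ we have $p_i\in A_i(k)$.
The sets $A_1(k)$ and $A_2(k)$ are disjoint, since a common element would have the same input in $e_1$ and~$e_2$.

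Thus the $n$ integers $|A_1(k)|+|A_2(k)|$, for $0\le k\le n-1$, form a non-increasing sequence in $\{2,\dots,n\}$.
So in some round neither set shrinks.
By Lemma~\ref{lem:shield}, the three scenarios of that round form a fork.
\end{proof}

Let the processes run the full-information algorithm for $n-1$ rounds from a vector~$x$, and let $[l_p,u_p]$ be the resulting safe set of~$p$.
By Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:bracket}
\min x\;\le\; l_p\;\le\; u_q\;\le\;\max x\qquad\text{for all correct }p,q\,.
\end{equation}
We call any procedure with this guarantee a \emph{bracketing} of~$x$.
The midpoints $x'_p=(l_p+u_p)/2$ lie in $[\min x,\max x]$ and satisfy
\[
x'_p-x'_q=\tfrac12(u_p-l_q)+\tfrac12(l_p-u_q)\le\tfrac12\,\delta(x)\,.
\]
Repeating this step $\lceil\log_2\frac1\eps\rceil$ times proves the first half of Theorem~\ref{thm:main}.

\subsection{Impossibility in the presence of a fork}

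Consider a fork and an algorithm that satisfies Termination and Validity.
We construct three executions $e_0,e_1,e_2$, where $e_i$ repeats the scenario~$\sigma_i$.
All inputs are $0$ in~$e_1$, and all are $1$ in~$e_2$.
In~$e_0$, the processes of $A_1$ start with~$0$ and the others with~$1$.

The values on corrupt links are defined round by round.
Let $i\in\{1,2\}$ and $p\in A_i$.
If $(q,p)$ is corrupt in exactly one of $e_0$ and~$e_i$, it delivers there the value that $p$ obtains from $q$ in the other execution.
All remaining corrupt links deliver~$\bot$.
As $A_1$ and $A_2$ are disjoint, no link of $e_0$ receives two instructions.

By induction on the rounds, each $p\in A_i$ has the same state in $e_0$ and~$e_i$.
Indeed, it obtains the same value from $q$ in both: by construction in case~(a), trivially in case~(b), and by the induction hypothesis in the remaining case~(c).
By Validity in $e_1$ and~$e_2$, the processes of $A_1$ decide~$0$ in~$e_0$ and those of $A_2$ decide~$1$.
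This completes the proof of Theorem~\ref{thm:main}.

\subsection{Byzantine processes}

We say that a communication graph $G$ is \emph{$f$-coordinated} if there are no sets $F_0,F_1,F_2$ of size at most~$f$ and disjoint non-empty sets $A_1,A_2$ such that
\begin{equation}\label{eq:coord}
A_i\cap(F_0\cup F_i)=\emptyset\quad\text{and}\quad\In_{A_i}(G)\subseteq A_i\cup F_0\cup F_i\qquad(i=1,2)\,.
\end{equation}
The smallest such $A_i$ containing a given node is the set of nodes that reach it while avoiding $F_0\cup F_i$.
So this is the 3-reach condition of~\cite{STV20}.
A graph is $0$-coordinated exactly when it has a rooted spanning tree.

\begin{cor}\label{cor:byz}
The following are equivalent:
\begin{enumerate}
\item approximate consensus is solvable in $\Byz_f(\cG)$;
\item every graph in $\cG$ is $f$-coordinated;
\item for every $G\in\cG$, exact consensus is solvable in $\Byz_f(\{G\})$.
\end{enumerate}
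\end{cor}

\begin{proof}
A fork of $\Byz_f(\cG)$ satisfies~\eqref{eq:coord} with $G=G_0$.
Conversely, if \eqref{eq:coord} holds for some $G\in\cG$, then the scenarios with graph $G$ and faulty sets $F_0,F_1,F_2$ form a fork.
Theorem~\ref{thm:main} therefore gives $1\Leftrightarrow2$.
The equivalence $2\Leftrightarrow3$ is the theorem of Tseng and Vaidya~\cite{TV15}, as stated in~\cite[Theorem~3]{STV20}.
\end{proof}

In this model the safe sets can be replaced by a concrete flooding rule.
For each set $H\not\ni p$ with $|H|\le f$, process $p$ keeps a closed interval $J_p^H$, initially $\{x_p\}$.
In each round it replaces $J_p^H$ by the convex hull of the intervals $J_q^H$ received from processes $q\notin H$, including its own.
Ill-formed messages are ignored.
After $n-1$ rounds it sets $[l_p,u_p]=\bigcap_HJ_p^H$.

\begin{prop}\label{prop:flood}
If every graph in $\cG$ is $f$-coordinated, this rule is a bracketing in $\Byz_f(\cG)$.
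\end{prop}

\begin{proof}
Let $F_0$ be the faulty set.
Then $x_p\in[l_p,u_p]\subseteq J_p^{F_0}\subseteq[\min x,\max x]$.
Suppose that $u_{p_1}<\theta<l_{p_2}$ for correct $p_1,p_2$.
Then some final interval $J_{p_1}^{F_1}$ lies strictly below~$\theta$, and some $J_{p_2}^{F_2}$ lies strictly above it.
Let $A_i(k)$ be the set of $p\notin F_0\cup F_i$ for which $J_p^{F_i}$ lies strictly on the respective side of $\theta$ after round~$k$.
These sets are non-empty and non-increasing in~$k$.
They are disjoint because all intervals of $p$ contain~$x_p$.
As in Lemma~\ref{lem:overlap}, there is a round in which neither shrinks.
The graph of that round satisfies~\eqref{eq:coord}, a contradiction.
\end{proof}

\section{Time complexity and exact consensus}\label{sec:time}

Let $\tau(\cN,\eps)$ be the least $T$ such that some algorithm achieves $\eps$-consensus in $\cN$ with all decisions made by round~$T$, or $\infty$ if there is none.
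Clearly $\tau(\cN,\eps)\ge\max_{F\in\cF}\tau(\cN_F,\eps)$.
The right-hand side is the time needed by processes that are told the faulty set.
We show that this lower bound is asymptotically attained.

\subsection{Two subroutines}

The first subroutine turns an absolute precision into a relative one.

\begin{lem}\label{lem:scale}
Suppose that an algorithm achieves $\eta$-consensus on binary inputs within $T$ rounds in some network model.
Then in that model there is a $T$-round procedure that turns any vector $x$ with entries in $[0,1]$ into a vector $y$ with entries in $[\min x,\max x]$ and $\delta(y)\le\eta\,\delta(x)$.
\end{lem}

\begin{proof}
Run one copy of the algorithm for each $\theta\in[0,1]$.
In copy~$\theta$, process $p$ has input $1$ if $x_p>\theta$, and $0$ otherwise.
A message is a step function of~$\theta$, and any other message is read as~$\bot$.
Hence all states, and the decision $d_p(\theta)$ of each correct~$p$, are step functions.
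Let $y_p=\int_0^1d_p(\theta)\,d\theta$.
All decisions are $1$ for $\theta<\min x$, and all are $0$ for $\theta\ge\max x$.
In between, they lie in $[0,1]$ and differ by at most~$\eta$.
\end{proof}

In particular $\tau(\cN,\eps\eps')\le\tau(\cN,\eps)+\tau(\cN,\eps')$.
For a fork-free model, $\tau$ is also finite and monotone in~$\eps>0$.
By Fekete's lemma, the optimal \emph{number of rounds per bit}
\[
R(\cN)=\lim_{\eps\to0}\frac{\tau(\cN,\eps)}{\log_2(1/\eps)}
\]
therefore exists.

The second subroutine, \textsc{Anchor}, gives each process an interval that is valid and contains the new values of \emph{all} correct processes.

\begin{lem}\label{lem:anchor}
In a fork-free model, there is a procedure $\textsc{Anchor}(x)$ of $2(n-1)$ rounds that gives each correct $p$ a value $z_p$ and a closed interval $K_p$ such that
\[
z_q\in K_p\subseteq[\min x,\max x]\qquad\text{for all correct }p,q\,.
\]
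\end{lem}

\begin{proof}
Bracket $x$ to obtain $(l,u)$, then bracket $u$ to obtain $(l',u')$.
Let $z_p=l'_p$ and $K_p=[l_p,u'_p]$.
By~\eqref{eq:bracket}, we have $\min x\le l_p\le\min u\le l'_q\le u'_p\le\max u\le\max x$.
\end{proof}

\subsection{Reduction to a known faulty set}

We run the best algorithm for each candidate faulty set in parallel, and discard the candidates that are seen to fail.
The processes cannot in general agree on which candidates have failed.
The point of the construction is that each candidate can cause such a disagreement only once.

\begin{thm}\label{thm:oracle}
Let $\cN$ be fork-free, let $0\le\eta<1$, and suppose that $T=\max_{F\in\cF}\tau(\cN_F,\eta)$ is finite.
Then for every integer $j\ge1$,
\[
\tau(\cN,\eta^j)\le\big(j+|\cF|-1\big)\big(T+6(n-1)\big)\,.
\]
\end{thm}

\begin{proof}
Fix a total order on $\cF$.
Process $p$ holds a value $x_p$, initially its input, and a flag $a_p^H$ for each $H\in\cF$, initially~$0$.
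A \emph{phase} consists of the following steps, where steps 2 to 4 are carried out for all $H\in\cF$ in parallel and $|K|$ is the length of an interval~$K$.
\begin{enumerate}
\item Run $\textsc{Anchor}(x)$, obtaining $z_p$ and $K_p$.
\item Apply to $z$ the procedure of Lemma~\ref{lem:scale} for the model $\cN_H$.
Let $y_p^H$ be the point of $K_p$ nearest to its result.
If there is no result, which can happen only when $H$ is not the faulty set, let $y_p^H=z_p$.
\item Run $\textsc{Anchor}(y^H)$, obtaining $z_p^H$ and $K_p^H$.
If $|K_p^H|>\eta\,|K_p|$, set $a_p^H=1$.
\item Run the $\frac14$-consensus algorithm of Theorem~\ref{thm:main} on the vector $a^H$, obtaining $g_p^H$.
If $g_p^H>0$, set $a_p^H=1$.
\item Set $x_p=z_p^H$ for the first $H$ with $g_p^H<\frac12$.
\end{enumerate}
A phase takes $T+6(n-1)$ rounds.
By Lemma~\ref{lem:anchor} and the projection in step~2, all $y_p^H$ and $z_p^H$ lie in $[\min x,\max x]$.
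So the range of the correct values never grows.

We claim that no correct process raises its flag for the actual faulty set~$F$.
By Lemma~\ref{lem:scale}, the results of step~2 for $H=F$ lie in $[\min z,\max z]\subseteq K_p$, so the projection does not move them.
Hence every correct $p$ has
\[
|K_p^F|\le\delta(y^F)\le\eta\,\delta(z)\le\eta\,|K_p|\,.
\]
Step~3 thus never raises $a_p^F$.
By induction and Validity, $g_p^F=0$ in every phase, so step~4 does not raise it either.
In particular, step~5 is well defined.

Call $H$ \emph{contested} in a phase if $g_p^H<\frac12\le g_q^H$ for some correct $p$ and~$q$.
In that case all correct processes have $g^H\ge\frac14$ and raise their flag for~$H$.
Flags are never lowered, so they all have $g^H=1$ in every later phase.
Thus each $H\ne F$ is contested at most once, and $F$ never is.

In a phase without a contested set, all correct processes select the same $H$ in step~5.
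Since $g^H<\frac12$, some correct process $r$ entered step~4 with $a_r^H=0$.
By Lemma~\ref{lem:anchor},
\[
\delta(z^H)\le|K_r^H|\le\eta\,|K_r|\le\eta\,\delta(x)\,.
\]
At least $j$ of the first $j+|\cF|-1$ phases are of this kind.
The processes then decide their current values.
\end{proof}

\subsection{The optimal number of rounds per bit}

Let $\cG-F$ be the fault-free model on the processes $[n]\setminus F$ whose graphs are those of $\cG$ with the nodes of $F$ deleted.
If $\cN=\Byz_f(\cG)$, then $\cN_F$ and $\cG-F$ have the same solvable consensus problems and the same decision times.
Indeed, processes that know $F$ can ignore it, and the adversary can keep $F$ silent.

\begin{cor}\label{cor:rate}
Every fork-free model satisfies $R(\cN)=\max_{F\in\cF}R(\cN_F)$.
In particular, if all graphs in $\cG$ are $f$-coordinated, then
\[
R\big(\Byz_f(\cG)\big)=\max_{|F|\le f}R(\cG-F)\,.
\]
\end{cor}

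\begin{proof}
The lower bound on $R(\cN)$ is immediate.
For $0<\eta<1$, letting $j\to\infty$ in Theorem~\ref{thm:oracle} gives
$R(\cN)\le\big(\max_F\tau(\cN_F,\eta)+6(n-1)\big)/\log_2\frac1\eta$.
Now let $\eta\to0$.
\end{proof}

\begin{cor}\label{cor:nf}
Let $n\ge12f+4$ and let $\cG$ be the set of all $f$-coordinated graphs on $[n]$.
Then
\[
\left\lfloor\frac{n}{3f+1}\right\rfloor-2\;\le\;R\big(\Byz_f(\cG)\big)\;\le\;\left\lceil\frac{n-1}{f+1}\right\rceil.
\]
\end{cor}

\begin{proof}
For the upper bound it suffices, by Corollary~\ref{cor:rate}, to give a bracketing of $t=\lceil\frac{n-1}{f+1}\rceil$ rounds in each model $\cG-F$.
Every process starts with $\{x_p\}$ and repeatedly takes the convex hull of the intervals it receives.
Suppose that a point $\theta$ strictly separates two final intervals.
Let $A_1(k)$ and $A_2(k)$ be the sets of processes whose intervals lie strictly below and strictly above $\theta$ after round~$k$.
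In that round, the incoming neighbors of $A_i(k)$ outside $A_i(k)\cup F$ belong to $A_i(k-1)\setminus A_i(k)$.
As the graph is $f$-coordinated, one of these two differences has more than $f$ elements.
Hence $n\ge2+t(f+1)>n$, which is absurd.

For the lower bound, divide $[n]$ into $m=\lfloor n/(3f+1)\rfloor\ge4$ groups of size at least $3f+1$.
Given a rooted communication graph on the groups, replace each link and self-loop by all links from the first group to the second.
The resulting graph is $f$-coordinated.
Indeed, no group is contained in $F_0\cup F_i$, so a non-empty set $A_i$ satisfying~\eqref{eq:coord} contains all nodes of the root group outside $F_0\cup F_i$.
Thus $A_1\cap A_2\ne\emptyset$.
By letting each of $m$ processes simulate one group, we turn any algorithm for $\Byz_f(\cG)$ into one for the fault-free model of all rooted graphs on $m$ processes.
For $m\ge4$, that model needs at least $m-2$ rounds per bit~\cite{FNS21}.
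\end{proof}

\subsection{Exact consensus}\label{sec:exact}

Suppose that an algorithm achieves exact consensus on binary inputs in some model.
Let it read as $\bot$ any message that is not a possible state of its sender in that round, where the possible states are defined inductively from the two inputs.
Only corrupt links are affected, so the algorithm remains correct.
Each round now has finitely many outcomes, and by K\"onig's lemma the decision time is bounded.
Lemma~\ref{lem:scale} with $\eta=0$ then gives exact consensus on all inputs in bounded time.
Conversely, rounding the decisions of a $0$-consensus algorithm solves binary consensus.
We can therefore apply Theorem~\ref{thm:oracle} with $\eta=0$.
Together with Theorem~\ref{thm:main}, this gives the following.

\begin{cor}\label{cor:exact}
Exact consensus is solvable in $\cN$ if and only if $\cN$ is fork-free and exact consensus is solvable in $\cN_F$ for every $F\in\cF$.
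In particular, it is solvable in $\Byz_f(\cG)$ if and only if all graphs in $\cG$ are $f$-coordinated and it is solvable in the fault-free model $\cG-F$ whenever $|F|\le f$.
\end{cor}

The last condition is the one characterized combinatorially in~\cite{CGP15}.

\section{Approximate consensus with dynamic faults}

\subsection{Link faults}

Consider a complete network with at most $f<n$ Byzantine processes.
In each round, at most $o$ links are missing, and at most $c$ links that start at correct processes are corrupt.
The case $f=c=0$ of the next result is the bound of~\cite{CFN15}.

\begin{cor}\label{cor:links}
For $f=0$, approximate consensus is solvable if and only if $o+3c\le2n-3$.
For $f\ge1$, it is solvable if and only if $n>3f$ and $o+2c\le n-2f-2$.
\end{cor}

\begin{proof}
Given a fork, let $P_i$ be the set of pairs $(q,p)$ with $p\in A_i$ and $q\notin A_i\cup F_0\cup F_i$.
Each pair in $P_i$ is missing from $G_0$, or is one of the at most $c$ additional corrupt links of $\sigma_0$ or of~$\sigma_i$.

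Let $f=0$.
The sets $P_1$ and $P_2$ are disjoint and have at least $n-1$ elements each, so a fork implies $o+3c\ge2n-2$.
Conversely, assume this inequality.
For $i=1,2$, let $A_i=\{i\}$ and let $C_i$ consist of $\min(c,n-1)$ links from other processes to~$i$.
At most $c+o$ such links into $1$ and $2$ remain.
Put up to $c$ of them in $C_0$, and delete the rest from all three graphs.
This is a fork.

Let $f\ge1$.
If $n\le3f$, partition $[n]$ into sets $A_1,A_2,F_0$ of size at most~$f$ with $A_1,A_2\ne\emptyset$.
Taking $F_1=A_2$ and $F_2=A_1$ gives a fork.
So assume $n>3f$.
In a fork, $P_1=P_2=\emptyset$ would give $A_1\subseteq F_2$ and $[n]=A_1\cup F_0\cup F_1$, contradicting $n>3f$.
Hence for some~$i$, the number $|P_i|$ is a product of two positive integers with sum at least $n-2f$.
It follows that $o+2c\ge|P_i|\ge n-2f-1$.

Conversely, assume $o+2c\ge n-2f-1$.
Let $A_2=F_1=\{1\}$, choose disjoint sets $F_0,F_2\subseteq[n]\setminus\{1\}$ of size~$f$, and let $A_1=[n]\setminus(F_0\cup\{1\})$.
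There are $n-2f-1$ links into $1$ from outside $\{1\}\cup F_0\cup F_2$.
Put up to $c$ of them in $C_0$ and up to $c$ others in~$C_2$, and delete the rest from all three graphs.
This is a fork.
\end{proof}

\subsection{Moving Byzantine senders}

In the model $\Mov_f(\cG)$ all processes are correct.
In each round the adversary picks a graph of $\cG$ and a new set $B$ of at most $f$ senders, and corrupts all links from $B$ other than self-loops.
This is the Byzantine version of the dynamic sender faulty model of~\cite{CFN15}.

\begin{cor}
Approximate consensus is solvable in $\Mov_f(\cG)$ if and only if every graph in $\cG$ is $f$-coordinated.
\end{cor}

\begin{proof}
Sets satisfying~\eqref{eq:coord} give a fork with sender sets $B_i=F_i$.
Conversely, a fork with sender sets $B_0,B_1,B_2$ satisfies $\In_{A_i}(G_0)\subseteq A_i\cup B_0\cup B_i$.
If both sets $A_i\setminus(B_0\cup B_i)$ are non-empty, they show that $G_0$ is not $f$-coordinated.
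Otherwise $f\ge1$, and some process $p$ has fewer than $2f$ incoming neighbors other than itself in~$G_0$.
Divide them into sets $F_0,F_1$ of size at most $f$ in such a way that $F_0\cup\{p\}\ne[n]$, and let $F_2=\{p\}$.
Then $\{p\}$ and $[n]\setminus(F_0\cup\{p\})$ satisfy~\eqref{eq:coord}.
\end{proof}

\section{Anonymous processes and averaging algorithms}\label{sec:anon}

The averaging algorithms of~\cite{CFN15} use no identifiers, and their validity does not depend on the topology.
We now determine what these two features cost under Byzantine faults.
An algorithm is \emph{anonymous} if the initial state depends only on the input, and the next state depends only on the current state and the multiset of received messages.
It is \emph{unconditionally valid} if it satisfies Validity under every sequence of communication graphs with at most $f$ Byzantine processes.

Call $G$ \emph{locally $f$-coordinated} if there are no set $F$ with $|F|\le f$ and disjoint non-empty sets $A_1,A_2\subseteq[n]\setminus F$ such that, for $i=1,2$, each node of $A_i$ has at most $f$ incoming neighbors outside $A_i\cup F$.
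This is the condition found by Vaidya, Tseng, and Liang~\cite{VTL12} for iterative algorithms in static graphs.

\begin{thm}\label{thm:anon}
Anonymous, unconditionally valid algorithms can solve approximate consensus in $\Byz_f(\cG)$ if and only if every graph in $\cG$ is locally $f$-coordinated.
In that case $(n-1)\lceil\log_2\frac1\eps\rceil$ rounds suffice, with two numbers per message.
\end{thm}

\begin{proof}
For sufficiency we give a bracketing of $n-1$ rounds.
Initially $l_p=u_p=x_p$.
A process that receives more than $f$ well-formed messages raises $u_p$ to the $(f+1)$-th largest received $u$-value, if that is larger.
It lowers $l_p$ symmetrically.
Correct values stay in $[\min x,\max x]$ whatever the graphs are.
Suppose that $u_p<\theta<l_q$ at the end.
The sets of correct processes with $u<\theta$ and with $l>\theta$ are then disjoint, non-empty and non-increasing throughout.
In some round neither shrinks, and the graph of that round is not locally $f$-coordinated.

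For necessity, let $F,A_1,A_2$ witness that $G\in\cG$ fails the condition.
Consider the execution with constant graph $G$ in which $F$ is faulty and silent, $A_1$ starts with~$0$, and all others start with~$1$.
Each $p\in A_1$ receives $d_p\le\min(f,n-|A_1|)$ messages per round from outside~$A_1$.
In a second execution, let all inputs be $0$ and let $\min(f,n-|A_1|)$ processes outside $A_1$ be faulty.
Keep the links inside $A_1$, and replace the other incoming links of each $p\in A_1$ by links from $d_p$ faulty processes, which replay those messages.
The processes of $A_1$ cannot distinguish the two executions, so they can only decide~$0$.
Likewise, the processes of $A_2$ can only decide~$1$.
\end{proof}

The two conditions differ.
Take two bidirectional triangles joined by a bidirectional perfect matching.
This graph has six nodes and stays strongly connected after the deletion of any two, so it is $1$-coordinated.
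The two triangles, with $F=\emptyset$, show that it is not locally $1$-coordinated.

\section{General validity conditions}

We now let inputs come from an arbitrary set, and decisions from a compact convex set $D\subseteq\IR^d$ of Euclidean diameter at most~$1$.
A \emph{convex validity condition} assigns a compact convex subset of $D$ to each faulty set and each vector of inputs of the correct processes.
We write $V(e)$ for the set assigned to an execution~$e$.
Validity now requires decisions to lie in $V(e)$, and $\eps$-Agreement refers to the Euclidean distance.
Safe sets are still defined by~\eqref{eq:safe}.
Examples are the convex hull of the correct inputs~\cite{MHVG15}, an interval around their median~\cite{SW15}, and weak validity~\cite{Lam83}.

\subsection{Reduction to static patterns}

\begin{thm}\label{thm:static}
For each $d$ there are constants $\gamma_d$ and $c_d$, with $\gamma_1=1$, such that the following holds for every network model~$\cN$, every convex validity condition in~$\IR^d$, and $0<\eps\le1$.
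If one algorithm achieves $\eps$-consensus under all static patterns of~$\cN$, then some algorithm achieves $\gamma_d\,\eps$-consensus under all patterns of~$\cN$, within $c_d\,n/\eps$ rounds.
\end{thm}

No bound on the decision time of the first algorithm is assumed.
The proof has two ingredients.
The first makes any small family of long executions static without losing indistinguishability.

Consider at most $m$ full-information executions~$e_i$.
Partition the pairs $(i,p)$ with $p$ correct in $e_i$ according to the view of $p$ in $e_i$ after $k$ rounds.
These partitions become finer as $k$ grows, and have at most $nm$ classes.
So some round $k\le nm$ leaves the partition unchanged.
We call such a round \emph{stable}.

\begin{lem}\label{lem:freeze}
Given at most $m$ full-information executions $e_i$ with patterns of $\cN$ and any algorithm, there are executions $e'_i$ of that algorithm with static patterns of $\cN$ such that:
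\begin{enumerate}
\item $e'_i$ has the same faulty set and inputs as $e_i$;
\item a process that is correct in $e_i$ and $e_j$, and has the same view in both after $nm$ rounds, has the same state in $e'_i$ and $e'_j$ at all times.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k\le nm$ be stable, and let $\Sigma$ be the set of views of the pairs $(i,p)$ after $k-1$ rounds.
For each $s\in\Sigma$, fix one pair with that view as its representative.
Let $\mu_i(q,p)$ be the value that $p$ obtains from $q$ in round $k$ of~$e_i$.

The execution $e'_i$ has the inputs of $e_i$ and repeats the scenario of round $k$ of~$e_i$.
We define all $e'_i$ together, round by round.
If $\mu_i(q,p)\in\Sigma$ has representative $(j,r)$, a corrupt link $(q,p)$ of $e'_i$ delivers the current state of $r$ in~$e'_j$.
All other corrupt links deliver~$\bot$.

We show by induction on time that pairs with the same view in $\Sigma$ have the same state in the new executions.
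Initially they do, since a view determines the identifier and the input.
Assume that the claim holds at the start of some round.
Then in $e'_i$, process $p$ obtains from $q$ the common state of the pairs with view $\mu_i(q,p)$ if $\mu_i(q,p)\in\Sigma$, and $\bot$ otherwise.
For a corrupt link, this is the construction.
For any other link, $\mu_i(q,p)$ is the view of $(i,q)$, and for a missing link it is~$\bot$.
As round $k$ is stable, pairs with the same view after $k-1$ rounds also have the same view after $k$ rounds, and hence the same values~$\mu$.
They therefore obtain the same values and move to the same state.

Finally, equal views after $nm$ rounds imply equal views after $k-1$ rounds.
\end{proof}

The second ingredient shows that small families of executions are all that matters.

\begin{thm}[{\cite[Theorem~1.1]{FS18}}]\label{thm:FS}
Let $(\mathcal M,\rho)$ be a metric space, and let $S(s)\subseteq\IR^d$ be non-empty, compact and convex for each $s\in\mathcal M$.
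Suppose that on every subset of at most $2^d$ points there is a $1$-Lipschitz map $y$ with $y(s)\in S(s)$.
Then there is a $\gamma_d$-Lipschitz map $y$ on $\mathcal M$ with $y(s)\in S(s)$, where $\gamma_d$ depends only on~$d$.
\end{thm}

For $d=1$ one may take $\gamma_1=1$, with $y(s)=\sup_{s'}\big(\min S(s')-\rho(s,s')\big)$.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $N=2^d$ and $m=\lceil N(d+1)+1+N^2/\eps\rceil$.
Let $\mathcal M$ be the set of views that correct processes can have after $nm$ rounds.
Two views are adjacent if they occur at correct processes of a common execution.
With the resulting graph distance, $\rho(s,s')=\min\big(1,\eps\cdot\mathrm{dist}(s,s')\big)$ is a metric on~$\mathcal M$.

We verify the hypothesis of Theorem~\ref{thm:FS} for the safe sets.
Fix views $s_1,\dots,s_t$ with $1\le t\le N$.
For each index $a$ and each execution $e$ in which a correct process has view~$s_a$, let
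\[
Y_{a,e}=\big\{y\in D^t \;\big|\; y_a\in V(e),\text{ and }\|y_b-y_c\|\le\rho(s_b,s_c)\text{ for all }b,c\big\}\,.
\]
We need a point common to all these compact convex subsets of $\IR^{td}$.
By Helly's theorem, it suffices to find a point common to any $td+1$ of them.

So choose $td+1$ such sets.
Collect their executions, and one execution for each view $s_a$.
For each pair with $\rho(s_b,s_c)<1$, add the fewer than $1/\eps$ executions that witness the edges of a shortest path from $s_b$ to~$s_c$.
This makes at most $m$ executions.
Apply Lemma~\ref{lem:freeze} to them and to the algorithm for static patterns.
For each view $s\in\mathcal M$ that occurs in a collected execution~$e_i$, let $w(s)$ be the decision of its owner in~$e'_i$.
By the lemma, $w(s)$ does not depend on the choice of~$e_i$, and $w(s)\in V(e_i)$.
By $\eps$-Agreement, $w$ changes by at most $\eps$ along each edge of the chosen paths.
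Pairs with $\rho=1$ are covered by the bound on the diameter of~$D$.
Hence $(w(s_1),\dots,w(s_t))$ lies in all the chosen sets.

The case $t=1$ also shows that safe sets are non-empty.
Theorem~\ref{thm:FS} now provides a map $y$ on~$\mathcal M$.
A process with view $s$ after $nm$ rounds decides~$y(s)$.
This decision is valid because $y(s)\in S(s)$.
The views of two correct processes are at $\rho$-distance at most~$\eps$, so their decisions differ by at most $\gamma_d\,\eps$.
\end{proof}

The time bound cannot be improved, as a variant of the weak Byzantine generals problem~\cite{Lam83,FLM86} shows.
Inputs are binary and $D=[0,1]$.
\emph{Weak validity} requires the decision $v$ if no process is faulty and all inputs are~$v$, and allows any decision in $D$ otherwise.

\begin{prop}
On the bidirectional cycle with $n\ge3$ and $f=1$, approximate consensus with weak validity is solvable, and requires $\Omega(n/\eps)$ rounds for $\eps\le\frac14$.
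\end{prop}

\begin{proof}
Processes with input $1$ flood an alarm for $T$ rounds.
Let $t_p$ be the round in which $p$ first hears it, with $t_p=0$ if $x_p=1$ and $t_p=T$ if it never does.
Process $p$ decides $1-t_p/T$.
This is weakly valid.
Any two correct processes are joined by a path of at most $n-2$ links through correct processes, so their decisions differ by at most $(n-2)/T$.

Conversely, let an algorithm achieve $\eps$-consensus in $T$ rounds.
Run it on the infinite path~$\mathbb Z$, where node $z$ plays the process congruent to $z$ modulo~$n$ and has input $1$ exactly when $z\ge1$.
For $T$ rounds, node $-T$ behaves as in the fault-free execution with all inputs~$0$, and so decides~$0$.
Similarly, node $T+1$ decides~$1$.
Any $n-1$ consecutive nodes behave as the correct processes of an execution on the cycle in which the remaining process is faulty.
Hence $\lceil(2T+1)/(n-2)\rceil\,\eps\ge1$.
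\end{proof}

\subsection{Convex hull validity}

From now on, $D$ is a ball of diameter~$1$, inputs lie in~$D$, and $V(e)$ is the convex hull of the correct inputs.

\begin{thm}\label{thm:hull}
If approximate consensus with convex hull validity in $\IR^d$ is solvable under the static patterns of~$\cN$, then it is solvable under all patterns of~$\cN$, in $O(nd\log\frac1\eps)$ rounds.
For $d\le2$, this is the case if and only if $\cN$ is fork-free.
\end{thm}

\begin{proof}
A fork excludes solvability even under static patterns, by the argument of Section~\ref{sec:solv} with two distinct points of $D$ as inputs.
So assume either static solvability, or that $d=2$ and $\cN$ is fork-free.
The case of a fork-free model with $d=1$ is Theorem~\ref{thm:main}.

We claim that the safe sets $S_p,S_q$ of any two correct processes intersect after $n(d+2)$ rounds of an execution~$e_0$.
By Helly's theorem, it suffices to show that $V(e_1)\cap\dots\cap V(e_{d+1})\ne\emptyset$ whenever each $e_i$ shares with $e_0$ the view of $p$ or of~$q$.

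Under static solvability, apply Lemma~\ref{lem:freeze} to $e_0,\dots,e_{d+1}$ and an algorithm of precision~$\eta$.
The decision of $p$ in $e'_0$ is within $\eta$ of every $V(e_i)$.
As $\eta>0$ is arbitrary, compactness gives a common point.

In the planar fork-free case, take a stable round for $e_0,\dots,e_3$.
Let $A_{ij}$ be the set of Lemma~\ref{lem:shield} for $e_i$ and $e_j$ at that round.
It is shielded by the corresponding scenarios.
As there is no fork, $A_{ij}$ and $A_{ih}$ intersect whenever both are non-empty.
Now $A_{01},A_{02},A_{03}$ are non-empty.
Hence so are $A_{12}\supseteq A_{01}\cap A_{02}$ and $A_{13}\supseteq A_{01}\cap A_{03}$, and therefore so is $A_{12}\cap A_{13}$.
A process in this last set is correct and has the same input in $e_1,e_2,e_3$.
Its input is the required point, and the claim follows.

Each process now moves to the center $c_p$ of the smallest ball that contains $S_p$, a rule also used by Melnyk~\cite{Mel26}; see~\cite{FN18} for earlier dimension-free rules.
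Let $r_p$ be the radius of this ball.
The center is the mean of a random point $X_p\in S_p$ at distance $r_p$ from it, and in particular lies in $S_p\subseteq V(e_0)$.
The claim gives $\|c_p-c_q\|\le r_p+r_q$.
With $X_p$ and $X_q$ independent,
\[
\big(\operatorname{diam}V(e_0)\big)^2\ge\mathbb E\|X_p-X_q\|^2=r_p^2+r_q^2+\|c_p-c_q\|^2\ge\tfrac32\|c_p-c_q\|^2\,.
\]
So every $n(d+2)$ rounds multiply the diameter of the correct values by at most $\sqrt{2/3}$.
\end{proof}

Thus in dimensions one and two, solvability in $\Byz_f(\cG)$ can be checked for each graph separately.
This fails in dimension three.
In particular, it matters in Theorem~\ref{thm:static} that one algorithm handles all static patterns.

\begin{prop}
For $d=3$ there are graphs $G_0,\dots,G_4$ on nine processes such that exact consensus with convex hull validity is solvable in each $\Byz_1(\{G_i\})$, while approximate consensus with convex hull validity is not solvable in $\Byz_1(\{G_0,\dots,G_4\})$.
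\end{prop}

\begin{proof}
The processes are four \emph{gateways} $g_1,\dots,g_4$, and $v_1,\dots,v_4,b$.
Apart from self-loops, $G_0$ has links from each gateway and from $b$ to all processes, and the links $(v_i,g_i)$.
For $1\le i\le4$, let $A_i=\{g_j,v_j\mid j\ne i\}$.
The graph $G_i$ is obtained from $G_0$ by deleting the links from $b$ to~$A_i$, and adding all links into $g_i$, $v_i$ and~$b$.

\emph{Each graph separately.}
In a clique of at least four processes with one fault, every member can broadcast so that all correct members obtain the same value, which is the sender's value if the sender is correct~\cite{PSL80}.
Missing or ill-formed values are replaced by a fixed point of~$D$.
By Radon's theorem, any list of five points of $\IR^3$ determines a point that lies in the convex hull of every four of them.
So the correct gateways can decide once they share a list of five points of which at least four are correct inputs.
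The other processes then adopt the decision of a majority of the gateways.

In $G_0$, such a list is obtained by broadcasting the inputs in the clique $\{g_1,\dots,g_4,b\}$.
In $G_i$ with $i\ge1$, the gateways broadcast their inputs among themselves.
Fix distinct $j,h\ne i$.
Both $g_i$ and $g_j$ also broadcast the input that $v_j$ reported to them, and $g_i$ and $g_h$ do the same for~$v_h$.
If the two reports agree for $v_j$, or else for~$v_h$, they supply the fifth point.
That point is a correct input unless its owner is the faulty process.
If both pairs of reports disagree, the faulty process lies in $\{g_i,g_j,v_j\}\cap\{g_i,g_h,v_h\}=\{g_i\}$, and the gateways decide the input of~$g_j$.

\emph{All graphs together.}
Let $w_1,\dots,w_4\in D$ be the vertices of a tetrahedron.
In the execution~$e_0$, the graph is always~$G_0$, process $b$ is faulty and silent, and $g_i,v_i$ start with~$w_i$.
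In the execution~$e_i$, the graph is always~$G_i$, and $g_i$ is faulty and replays its messages from~$e_0$.
The processes of $A_i$ start as in~$e_0$, while $v_i$ and $b$ start with a vertex other than~$w_i$.
The processes of $A_i$ cannot distinguish $e_0$ from~$e_i$, so they decide in the face opposite to~$w_i$.
Since $g_1\in A_2\cap A_3\cap A_4$, it decides $w_1$ in~$e_0$.
In the same way $g_2$ decides~$w_2$.
\end{proof}

\section{Conclusion and Future Work}

For deterministic algorithms with identifiers and unrestricted messages, Byzantine processes change the condition that each communication graph must satisfy for scalar approximate consensus.
They do not force any relation between the graphs of different rounds.
Once the condition holds, ignorance of the faulty set affects neither the asymptotic number of rounds per bit nor the solvability of exact consensus.
For general convex validity conditions, a changing network is no more of an obstacle to solvability than an unknown static one.

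Our algorithms are not efficient in communication, except in the anonymous case.
The rule of Proposition~\ref{prop:flood} sends one interval per candidate faulty set, and the general algorithms use full information.
It is open whether time and message size polynomial in $n$ and $\log\frac1\eps$ suffice for all sequences of $f$-coordinated graphs when $f$ grows with~$n$.
We also do not know whether the term $|\cF|$ in Theorem~\ref{thm:oracle} can be replaced by a polynomial in~$n$.
Finally, our proofs use that a correct process never loses its memory and that corrupt links can forge any message.
Faults that overwrite states, and algorithms that use signatures, will need other arguments.

\end{document}
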